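# The Safe Bayesian Revisited: a short proof via squaring a tangent line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe Bayesian algorithm selects a learning rate by sequential prediction. Grünwald (2012) showed that it performs nearly as well as if the critical learning rate were known. We give a short, self-contained proof of this theorem from Jensen's inequality and the bounds $1+x\le e^x\le 1+x+x^2$ for $|x|\le 1$. It needs no PAC-Bayesian inequality, no comparison of Kullback–Leibler with Rényi divergence, and no concentration theorem. It also improves the factor multiplying the cumulative loss from $2+4\eta\ln V$ to $2$.

## 1 Introduction

**The Problem** When a model is wrong, Bayesian inference may need a learning rate $\eta<1$, and the right value depends on the unknown distribution. The main result of Grünwald (2012, Theorem 2; G12 below) bounds the risk incurred by choosing $\eta$ from the data. Its proof has two substantial ingredients. The first extends a PAC-Bayesian inequality of Zhang (2006) to dependent variables, and bounds a Rényi-type divergence. The second, imported from Grünwald (2011), converts this into a bound on Kullback–Leibler (KL) divergence.

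**The Short Proof** We avoid both ingredients. G12 takes exponential moments at the learning rate $\eta$ itself, but the analysis is free to use a smaller exponent. We choose one for which the scaled excess loss $T$ lies in $[-1,1]$. Both sides of the tangent inequality $1-T\le e^{-T}$ are then nonnegative, so we may square it. This bounds the second moment of $T$ by its mean, and an ordinary Chernoff argument finishes the proof. The constant in the theorem already covers the cost of the smaller exponent.

Sections 2 and 3 fix the setting. Section 4 states the bound that our argument gives, and Section 5 the theorem of G12, which follows from it. Section 6 discusses earlier work, and Section 7 contains the proofs. Appendix A contains complements on which the main result does not depend.

## 2 Preliminaries; The Algorithm

**Statistical Setting** The setting is that of G12. Let $Z,Z_1,\dots,Z_n$ be i.i.d. $\sim P^*$, with expectation $\mathbf E^*$, and write $Z^i=(Z_1,\dots,Z_i)$. The model $\{p_\theta:\theta\in\Theta\}$ consists of positive, possibly conditional densities. They need not integrate to 1, so general losses are included through $p_\theta=e^{-\ell_\theta}$. All functions are assumed jointly measurable. A randomized estimator $\breve W$ assigns a distribution $\breve W\mid Z^i$ on $\Theta$ to each sample $Z^i$, $i\ge0$. Its Cesàro average is
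$$\mathrm{CES}(\breve W;Z^n):=\frac1n\sum_{i=1}^n \breve W\mid Z^i .$$

**Condition on the Model** Assume $V:=2\sup_{z,\theta,\theta'}p_\theta(z)/p_{\theta'}(z)<\infty$. As in G12, fix a best-approximating density $q$. We use only two of its properties: for all $\theta$, we have $1/V\le q/p_\theta\le V$ and
$$D^*(q\|p_\theta):=\mathbf E^*[\Delta_\theta(Z)]\ge0,\qquad\text{where }\Delta_\theta(z):=\ln\frac{q(z)}{p_\theta(z)}.$$
For a distribution $W$ on $\Theta$, define the *excess loss* and *excess risk* by
$$\Delta_W(z):=\mathbf E_{\theta\sim W}[\Delta_\theta(z)],\qquad D(W):=\mathbf E^*[\Delta_W(Z)]=\mathbf E_{\theta\sim W}[D^*(q\|p_\theta)].$$
Then
$$|\Delta_W|\le\ln V,\qquad 0\le D(W)\le \ln V. \tag{1}$$

**The Algorithm** Let $\mathcal S_n=\{1,2^{-1},\dots,2^{-\kappa}\}$ with $\kappa=\lceil\log_2(2\sqrt n\ln V)\rceil$. For fixed $V$, we have $\ln|\mathcal S_n|=O(\ln\ln n)$. For each $\eta\in\mathcal S_n$, let $\breve W_\eta$ be an arbitrary randomized estimator, with cumulative excess loss and risk
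$$L_\eta:=\sum_{i=1}^n\Delta_{\breve W_\eta\mid Z^{i-1}}(Z_i),\qquad R_\eta:=\sum_{i=1}^n D(\breve W_\eta\mid Z^{i-1}).$$
Since $Z_i$ is independent of $Z^{i-1}$,
$$\mathbf E^*[L_\eta]=\mathbf E^*[R_\eta]\ge0. \tag{2}$$
The algorithm selects $\hat\eta\in\arg\min_{\eta\in\mathcal S_n}L_\eta$ and outputs $\widehat W:=\mathrm{CES}(\breve W_{\hat\eta};Z^n)$. It does not need to know $q$, which contributes the same term to every $L_\eta$.

The *safe Bayesian* is the case in which $\breve W_\eta\mid Z^i$ is the generalized posterior $\Pi\mid Z^i,\eta$. Its density relative to a prior $\Pi$ is proportional to $p_\theta^\eta(Z^i)=\prod_{j\le i}p_\theta^\eta(Z_j)$.

## 3 The Critical Learning Rate

For a slack $u\ge0$, define
$$\eta_{\rm CRIT}(u):=\sup\big\{\gamma\le1:\ \mathbf E^*[e^{-\gamma\Delta_\theta(Z)}]\le e^{u/n}\text{ for all }\theta\big\}.$$
Each of these expectations is convex and continuous in $\gamma$, and equals 1 at $\gamma=0$. The set in braces is therefore a closed interval containing 0, so
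$$\mathbf E^*[e^{-\gamma\Delta_\theta(Z)}]\le e^{u/n}\qquad\text{for all }\theta\text{ and all }0\le\gamma\le\eta_{\rm CRIT}(u). \tag{3}$$

**Redundancy and Mixability Gap** Put $p_{\rm Bayes}(z^n\mid\eta):=\mathbf E_{\theta\sim\Pi}[p_\theta^\eta(z^n)]$. The bound of G12 is expressed through
$$\text{BAYES-RED}_n(\eta):=\frac1\eta\,\mathbf E^*\Big[-\ln\frac{p_{\rm Bayes}(Z^n\mid\eta)}{q^\eta(Z^n)}\Big],$$
$$\text{MIX-GAP}_n(\eta,\breve W):=\mathbf E^*\Big[\sum_{i=1}^n\mathbf E_{\theta\sim\breve W\mid Z^{i-1}}[-\ln p_\theta(Z_i)]+\frac1\eta\ln p_{\rm Bayes}(Z^n\mid\eta)\Big].$$
When the two are added, the terms containing $p_{\rm Bayes}$ cancel:
$$\text{MIX-GAP}_n(\eta,\breve W_\eta)+\text{BAYES-RED}_n(\eta)=\mathbf E^*[L_\eta]. \tag{4}$$

## 4 First Result: Risk vs. Cumulative Loss

The exponent $\lambda$ below appears only in the analysis and need not belong to $\mathcal S_n$.

**Theorem 1.** *Let $u\ge0$ and $0<\lambda\le\min\{\eta_{\rm CRIT}(u)/2,\ 1/\ln V\}$. For any randomized estimators $\{\breve W_\eta\}$ and every $\eta\in\mathcal S_n$,*
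$$\mathbf E^*[D(\widehat W)]\le\frac1n\left(2\,\mathbf E^*[L_\eta]+\frac{u+8\ln|\mathcal S_n|+1}{\lambda}\right). \tag{5}$$

The comparison rate $\eta$ need not be subcritical, and the factor multiplying $\mathbf E^*[L_\eta]$ does not depend on $V$.

## 5 Main Result and Its Applications

Let $C_\eta:=2+2\eta\ln V$, so that $C_{2\eta}=2+4\eta\ln V$ is the constant of G12. Taking $\lambda=2\eta/C_{2\eta}$ in (5) gives the main theorem of that paper, with an explicit remainder.

**Theorem 2 (Grünwald, 2012, Theorem 2).** *Let $u\ge0$ and $r_n:=4\ln|\mathcal S_n|+\frac12=O(\ln\ln n)$. For any randomized estimators $\{\breve W_\eta\}$ and every $\eta\in\mathcal S_n$ with $\eta\le\eta_{\rm CRIT}(u)/2$,*
$$\begin{aligned}
\mathbf E^*\,\mathbf E_{\theta\sim\mathrm{CES}(\breve W_{\hat\eta};Z^n)}[D^*(q\|p_\theta)]
&\le\frac{C_{2\eta}}n\Big(\mathbf E^*[L_\eta]+\frac{u+r_n}\eta\Big)\\
&=\frac{C_{2\eta}}n\Big(\text{MIX-GAP}_n(\eta,\breve W_\eta)+\text{BAYES-RED}_n(\eta)+\frac{u+r_n}\eta\Big).
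\end{aligned} \tag{6}$$

For generalized posteriors, the mixability gap can be bounded in terms of the redundancy. This gives the following application, proved in Appendix A.

**Corollary 1.** *Let $0\le u\le n$, and let $\eta\in\mathcal S_n$ satisfy $\eta\le\eta_{\rm CRIT}(u)/2$. The output of the safe Bayesian satisfies*
$$\mathbf E^*[D(\widehat W)]\le\frac{2C_\eta}{n}\Big(\text{BAYES-RED}_n(\eta)+\frac{5u+8\ln|\mathcal S_n|+1}{4\eta}\Big).$$

The leading factor is linear in $\ln V$, whereas the factor $C_{2\eta}^2$ in Corollary 1 of G12 is quadratic.

## 6 Related Work

The proof in G12 combines its Theorem 3, obtained by backward induction and a change of measure, with its Lemma 2. That lemma compares KL with Rényi divergence. It extends a result of Barron and Li (see Li, 1999), and its proof is in Grünwald (2011). For related comparisons, see Birgé and Massart (1998), Grünwald and Mehta (2020) and Kaji (2026).

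The calculus of exponential stochastic inequalities (Koolen et al., 2016) shortens the bookkeeping in such arguments, and our Step 2 is its chain rule. Inequalities of the form (9) below are also known; see Grünwald et al. (2023, Eq. (10)). The calculus shows how to combine such inequalities, but the inequality for a single outcome still needs its own proof.

The closest argument is that of Mehta (2017). Condition (3) is a form of the *central condition*, which van Erven et al. (2015, Theorem 5.4) showed to be equivalent, for bounded losses, to a Bernstein condition on second moments. Mehta adapts that result and combines it with the inequality of Freedman (1975), following Kakade and Tewari (2009), to obtain an online-to-batch tail bound. One could reach a bound like (5) along this route by adding the slack $u$, taking a union bound over $\mathcal S_n$ and integrating the tail.

The idea of passing through a second moment comes from these works. Our simplification is that, at the exponent $\lambda$, the passage from the central to the Bernstein condition is the single line (8), slack included. One more line then replaces Freedman's inequality and the tail integration. Using a quadratic upper bound on $e^x$ in this way is standard (e.g. Beygelzimer et al., 2011). Reducing an exponent until a quadratic approximation applies is familiar from Hazan et al. (2007).

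## 7 Proofs

We use $1+x\le e^x$ for all real $x$, and
$$e^x\le1+x+x^2\qquad\text{for }|x|\le1, \tag{7}$$
which follows from the power series because $\sum_{k\ge2}1/k!<1$.

**Proof of Theorem 1** If $u>n$, then by (2) the right side of (5) exceeds $1/\lambda\ge\ln V$, and the claim follows from (1). So assume $\epsilon:=u/n\le1$.

*Step 1: one outcome.* Fix a distribution $W$ on $\Theta$ and put $T:=\lambda\Delta_W(Z)$. By (1), $|T|\le1$, so $0\le1-T\le e^{-T}$. We square this and apply Jensen's inequality, (3) and (7), in that order:
$$\mathbf E^*[(1-T)^2]\le\mathbf E^*[e^{-2T}]\le\mathbf E_{\theta\sim W}\mathbf E^*[e^{-2\lambda\Delta_\theta(Z)}]\le e^\epsilon\le1+2\epsilon. \tag{8}$$
Thus $\mathbf E^*[T^2]\le2\,\mathbf E^*[T]+2\epsilon$. By (7) again,
$$\mathbf E^*[e^{-T/4}]\le1-\frac{\mathbf E^*[T]}4+\frac{\mathbf E^*[T^2]}{16}\le1+\frac{\epsilon-\mathbf E^*[T]}8\le e^{(\epsilon-\mathbf E^*[T])/8}.$$
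Since $\mathbf E^*[T]=\lambda D(W)$, this says
$$\mathbf E^*\big[e^{\lambda(D(W)-2\Delta_W(Z))/8}\big]\le e^{\epsilon/8}. \tag{9}$$

*Step 2: $n$ outcomes.* Fix $\eta'\in\mathcal S_n$. Given $Z^{i-1}$, the distribution $W=\breve W_{\eta'}\mid Z^{i-1}$ is fixed and $Z_i\sim P^*$, so (9) applies. Integrating out $Z_n,\dots,Z_1$ in turn gives
$$\mathbf E^*\big[e^{\lambda(R_{\eta'}-2L_{\eta'})/8}\big]\le e^{u/8}.$$

*Step 3: selection.* Apply Jensen's inequality and bound the selected term by the sum of all terms:
$$e^{\lambda\mathbf E^*[R_{\hat\eta}-2L_{\hat\eta}]/8}\le\sum_{\eta'\in\mathcal S_n}\mathbf E^*\big[e^{\lambda(R_{\eta'}-2L_{\eta'})/8}\big]\le|\mathcal S_n|\,e^{u/8}.$$
Taking logarithms and using $L_{\hat\eta}\le L_\eta$, we obtain
$$\mathbf E^*[R_{\hat\eta}]\le2\,\mathbf E^*[L_\eta]+\frac{u+8\ln|\mathcal S_n|}\lambda .$$
Finally, $\widehat W$ averages over $Z^1,\dots,Z^n$, whereas $R_{\hat\eta}$ sums over $Z^0,\dots,Z^{n-1}$. By (1),
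$$nD(\widehat W)=R_{\hat\eta}+D(\breve W_{\hat\eta}\mid Z^n)-D(\breve W_{\hat\eta}\mid Z^0)\le R_{\hat\eta}+1/\lambda .$$
This proves (5). ∎

**Proof of Theorem 2** Put $\lambda:=2\eta/C_{2\eta}$, that is, $1/\lambda=1/\eta+2\ln V$. Then $\lambda\le\eta\le\eta_{\rm CRIT}(u)/2$ and $\lambda\le1/\ln V$, so Theorem 1 gives
$$n\,\mathbf E^*[D(\widehat W)]\le2\,\mathbf E^*[L_\eta]+C_{2\eta}\,\frac{u/2+r_n}{\eta}.$$
The inequality in (6) follows because $2\le C_{2\eta}$ and $\mathbf E^*[L_\eta]\ge0$. The equality is (4). ∎

## A Additional Proofs

To keep Corollary 1 self-contained as well, we give a short proof of a version of the Barron–Li comparison.

**Lemma 1.** *Let $\eta>0$ and $0\le\epsilon\le1$. If $|T|\le\eta\ln V$ and $\mathbf E[e^{-2T}]\le e^\epsilon$, then*
$$\mathbf E[T]\le C_\eta\big(1-\mathbf E[e^{-T}]\big)+(C_\eta-1)\epsilon .$$

*Proof.* Let $B=\eta\ln V$ and $h(t)=1-e^{-t}$. For $t\le B$,
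$$t-h(t)-\tfrac12h(t)^2=\int_0^th(s)^2\,ds\le B\,h(t)^2 .$$
The equality follows from $h'=1-h$. For the inequality, the integral is nonpositive if $t\le0$, and its integrand increases on $[0,t]$ if $t>0$. Substituting $h(t)^2=2h(t)+e^{-2t}-1$ gives
$$t\le C_\eta h(t)+\tfrac12(C_\eta-1)(e^{-2t}-1).$$
Put $t=T$, take expectations and use $e^\epsilon-1\le2\epsilon$. ∎

**Proof of Corollary 1** Given $Z^{i-1}$, draw $\theta\sim\Pi\mid Z^{i-1},\eta$ independently of $Z_i$, and let $T=\eta\Delta_\theta(Z_i)$. By (3), Lemma 1 applies with $\epsilon=u/n$. By the definition of the posterior,
$$Y_i:=\mathbf E[e^{-T}\mid Z^i]=\frac{p_{\rm Bayes}(Z^i\mid\eta)}{p_{\rm Bayes}(Z^{i-1}\mid\eta)\,q^\eta(Z_i)}.$$
Use $1-Y_i\le-\ln Y_i$ in Lemma 1 and sum over $i$. The logarithms telescope, giving
$$\mathbf E^*[L_\eta]\le C_\eta\,\text{BAYES-RED}_n(\eta)+(C_\eta-1)u/\eta .$$
This is the argument for Theorem 1 of G12, with $C_\eta$ in place of $C_{2\eta}$. Now substitute into (5) with $\lambda=2\eta/C_\eta$, which is admissible because $1/\lambda=1/\eta+\ln V$. ∎

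**The Constant in the Remainder** G12 states the remainder in (6) as $O(\ln\ln n)$, and its proof has $\ln|\mathcal S_n|$ where ours has $4\ln|\mathcal S_n|$. Lemma 1 recovers the smaller coefficient. Let $\eta$ be as in Theorem 2; as before, the case $u>n$ is trivial. Applying the lemma to $T=\eta\Delta_W(Z)$ gives
$$\mathbf E^*[e^{-\eta\Delta_W(Z)}]\le1+\frac un-\frac{\eta D(W)}{C_\eta}\le e^{u/n-\eta D(W)/C_\eta}.$$
With this in place of (9), Steps 2 and 3 yield
$$\mathbf E^*[R_{\hat\eta}]\le C_\eta\Big(\mathbf E^*[L_\eta]+\frac{u+\ln|\mathcal S_n|}{\eta}\Big).$$
The index shift in the Cesàro average, which the proof in G12 omits, adds at most $\ln V\le C_\eta/(2\eta)$. Hence (6) also holds with $r_n=\ln|\mathcal S_n|+\frac12$, and with $C_\eta$ in place of $C_{2\eta}$.
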